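# A Helly Theorem for Dynamic Consistency and the Complexity of Instantaneous Reaction in Conditional Simple Temporal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Conditional Simple Temporal Network (CSTN) is dynamically consistent (DC) if it can be executed by a planner who reacts to observations after an arbitrarily small positive delay. Cairo, Comin and Rizzi compared DC with two notions that allow no delay at all, and showed that the implications DC ⇒ π-DC ⇒ 0-DC are strict. We determine what these differences cost, for networks with integer weights and labels on constraints only.

Firstly, we prove a Helly theorem. Suppose that a network has $n$ time-points and that its observations are confined to time windows with integer endpoints, covering $d$ integers in total. Then it is DC if and only if it is DC on every set of at most $(n+1)^d$ scenarios. The exponent is optimal, and DC-checking is coNP-complete for every fixed $d\ge1$, although the number of rounds of reaction is unbounded. Secondly, π-DC-checking is PSPACE-complete already for $d=2$, and checking a given reaction-time $\varepsilon>0$ is PSPACE-complete for $d=5$. Thirdly, with $d$ unrestricted, 0-DC-checking is EXPTIME-complete. It becomes PSPACE-complete if the time of an observation may not depend on its own outcome.

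## 1 Introduction

A Simple Temporal Network (STN) is a system of difference constraints between time-points (Dechter et al., 1991). In a *Conditional* STN, some time-points reveal the value of a propositional letter when they are executed, and each constraint applies only in the scenarios that satisfy its label (Tsamardinos et al., 2003). The central question is whether a planner can meet all applicable constraints using only the outcomes seen so far.

The answer depends on how quickly the planner reacts. Classical DC allows any positive delay, while $\varepsilon$-DC (Comin and Rizzi, 2015) requires a delay of at least $\varepsilon$. Cairo et al. (2016) studied the case $\varepsilon=0$. They found that 0-DC lets simultaneous observations justify one another in a circle, and they introduced π-DC, which removes such circles by ordering the observations made at one instant.

These notions look computationally alike. They are all handled through Hyper Temporal Networks (HyTNs), and π-DC reduces to DC by a tiny perturbation of the weights. We show that the resemblance is misleading.

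### 1.1 Contribution

Our parameter is the number $d$ of *dates*, that is, of integers covered by the time windows of the observations (Definition 3). It places no bound on the number of letters, on the weights, or on the length of the plan.

1. If a network with $n$ time-points and $d$ dates is not DC, then at most $(n+1)^d$ scenarios already defeat every planner, and the exponent $d$ is optimal (Theorem 2). The proof yields a refutation that can be checked directly, like a negative cycle in an STN. Hence DC-checking is coNP-complete for each fixed $d\geq1$ (Theorem 3).
2. Nothing similar holds for π-DC. With two dates it is PSPACE-complete, and a refutation may need exponentially many scenarios. With five dates, checking a *given* reaction-time is PSPACE-complete too (Theorem 4).
3. On general networks, 0-DC-checking is EXPTIME-complete (Theorem 5), so it unconditionally has no polynomial-time algorithm.
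4. We locate the cause of this last jump. If the time of an observation cannot depend on its own outcome, the resulting notion, $0^*$-DC, is PSPACE-complete (Theorem 4). It still admits the circular example of Cairo et al. (2016).

| Notion | Boundedly many dates | General networks |
|---|---|---|
| DC | coNP-complete | PSPACE-complete (Cairo and Rizzi, 2016) |
| $\varepsilon$-DC, with $\varepsilon>0$ in the input | PSPACE-complete for $d=5$ | PSPACE-complete |
| π-DC and $0^*$-DC | PSPACE-complete for $d=2$ | PSPACE-complete |
| 0-DC | not determined here | EXPTIME-complete |

### 1.2 Motivations and Related Works

Comin and Rizzi (2015) proved that DC-checking is coNP-hard and solved it in pseudo singly-exponential time through HyTNs (Comin et al., 2017). Cairo and Rizzi (2016) proved it PSPACE-complete, using networks whose weights and time span grow with the input formula. By Theorem 3, the number of dates must grow in any such reduction unless coNP = PSPACE. We reuse two of their ideas: encoding a choice by which of two letters the planner observes, and recursing on partial schedules in polynomial space. Bhargava and Williams (2019) showed that controllability stays in PSPACE when conditions are combined with disjunctions and uncertain durations. Theorem 5 shows that merely setting $\varepsilon=0$ leaves that class, unless PSPACE = EXPTIME.

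Hunsberger and Posenato (2018a, 2020) developed propagation algorithms for π-DC, and they reduced $\varepsilon$-DC to it (2018b). We do not analyse the earlier IR-DC semantics discussed in their work.

The closest relative of Theorem 3 is due to Chen (2009). He placed several classes of quantified constraint problems in coNP, including those whose existential constraints are closed under a semilattice operation, provided that the number of quantifier alternations is bounded. This corresponds to observations pinned to boundedly many instants. In our setting, even the single window $[1,2]$ allows as many rounds of reaction as there are letters, in an order that the planner chooses adaptively. Theorem 4 shows that closure under minima does not suffice to explain the collapse, since π-DC is hard under constraints of the same kind. Our raising process is a form of value iteration, and our refutations are a form of the potential certificates used for mean-payoff games (see Brim et al., 2011). The new point is the bound on their size.

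## 2 Background

### 2.1 Conditional Simple Temporal Networks

We use the streamlined model of Cairo et al. (2017), in which time-points carry no labels. Our hardness results therefore also hold when such labels are allowed.

**Definition 1 (CSTN).** A CSTN $\Gamma$ consists of a set $V$ of $n$ time-points, a set $P$ of letters, distinct *observation* time-points $\mathcal O_p\in V$ for $p\in P$, and a finite set of constraints $(v-u\le w,\ell)$. Here $u,v\in V$, the weight $w\in\mathbb Z$ is written in binary, and the *label* $\ell$ is a conjunction of literals. The largest absolute weight is denoted by $W$.

A *scenario* is an element of $\Sigma_P=\{0,1\}^P$. We write $\Delta(s,s')$ for the set of letters on which $s$ and $s'$ differ, and $s\oplus p$ for $s$ with $p$ flipped. A *cube* is a set of scenarios obtained by fixing some letters and leaving the others *free*.

A *strategy* is a map $\sigma:\Sigma_P\times V\to\mathbb R$. It is *viable* if $\sigma(s,v)-\sigma(s,u)\le w$ whenever $(v-u\le w,\ell)$ is a constraint and $s\models\ell$. The constraints that apply in $s$ form an STN $\Gamma_s$.

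### 2.2 Notions of Dynamic Consistency

**Definition 2 (Dynamic strategies).** For $\varepsilon\ge0$, a strategy is *$\varepsilon$-dynamic* if, for all $s,s',u$,
$$\sigma(s,u)\ \ge\ \min\Big(\{\sigma(s',u)\}\cup\{\sigma(s,\mathcal O_p)+\varepsilon : p\in\Delta(s,s')\}\Big).\tag{$H_\varepsilon$}$$

It is *$0^*$-dynamic* if it is 0-dynamic and $\sigma(s,\mathcal O_p)=\sigma(s\oplus p,\mathcal O_p)$ for all $s,p$.

For π-dynamicity, each scenario also assigns the positions $1,\dots,|P|$ to the observations, in an order compatible with their times. All other time-points get position $|P|+1$. The *history* of $u$ in $s$ consists of the letters observed no later than $u$ and at a smaller position. The strategy is *π-dynamic* if $u$ has the same time and position in every scenario that agrees with $s$ on this history.

A network is $\varepsilon$-DC, $0^*$-DC or π-DC if it has a viable strategy of the corresponding kind. It is DC if and only if it is $\varepsilon$-DC for some $\varepsilon>0$ (Comin and Rizzi, 2015), and we take this as the definition. For $S\subseteq\Sigma_P$, the network is *DC on $S$* if, for some $\varepsilon>0$, a viable strategy defined on $S\times V$ satisfies $(H_\varepsilon)$ for all $s,s'\in S$. Intuitively, the planner is promised that the scenario belongs to $S$.

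We rely on the following known results.

**Theorem 1.**

(a) *DC-checking is in PSPACE* (Cairo and Rizzi, 2016).

(b) *There are polynomial-time reductions from π-DC-checking to DC-checking* (Cairo et al., 2016), *and from $\varepsilon$-DC-checking, with rational $\varepsilon>0$, to π-DC-checking* (Hunsberger and Posenato, 2018b).

(c) *The solvability of a HyTN, that is, of a system of constraints $\xi_0\ge\min_k(\xi_k-w_k)$ with integers $|w_k|\le W$, can be decided in time polynomial in its size and in $W$* (Comin et al., 2017).

Dynamicity can be restated in terms of cubes. Given $\sigma$, let $E_t(s)=\{u:\sigma(s,u)\le t\}$. Let $C_t(s)$ be the cube of scenarios that agree with $s$ on the letters observed in $E_t(s)$.

**Lemma 1.**

(a) *$\sigma$ is 0-dynamic if and only if $E_t(s)\subseteq E_t(s')$ for all $t$, $s$ and $s'\in C_t(s)$.*

(b) *$\sigma$ is $0^*$-dynamic if and only if $E_t(s)=E_t(s')$ for all such $t,s,s'$. In that case, for each $t$, the cubes $C_t(s)$ partition $\Sigma_P$.*

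(c) *Strategies that are π-dynamic, or $\varepsilon$-dynamic with $\varepsilon>0$, are $0^*$-dynamic.*

*Proof.* (a) Constraint $(H_0)$ says that $\sigma(s',u)\le\sigma(s,u)$ whenever all letters of $\Delta(s,s')$ are observed strictly after $u$ in $s$. This is the stated inclusion.

(b) Let $\sigma$ be $0^*$-dynamic. Flipping one letter at a time, it suffices to treat $s'=s\oplus p$ with $\mathcal O_p\notin E_t(s)$. Then $\mathcal O_p\notin E_t(s')$, so $s\in C_t(s')$, and (a) gives both inclusions. Conversely, the equalities imply 0-dynamicity by (a). If $\sigma(s,\mathcal O_p)>t=\sigma(s\oplus p,\mathcal O_p)$, then $s\oplus p\in C_t(s)$ violates them. Finally, the equalities give $C_t(s')=C_t(s)$ for $s'\in C_t(s)$, so the cubes form a partition.

(c) The history of $u$ contains only letters observed no later than $u$, and $p$ is never in the history of $\mathcal O_p$. This settles the first case. In the second, $(H_\varepsilon)$ implies $(H_0)$. Taking $u=\mathcal O_p$ and $s'=s\oplus p$ in $(H_\varepsilon)$ gives $\sigma(s,\mathcal O_p)\ge\sigma(s\oplus p,\mathcal O_p)$ for every $s$, hence equality. ∎

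### 2.3 Dates

**Definition 3 (Dated CSTN).** A CSTN is *dated* if it has a non-observation time-point $Z$ and unlabelled constraints $Z\le v$ for all $v\in V$, and
$$a_p\le\mathcal O_p-Z\le b_p\quad\text{for all }p\in P,$$
with integers $1\le a_p\le b_p$. Its set of *dates* is $D=\bigcup_p\{a_p,a_p+1,\dots,b_p\}$, and $d=|D|$.

An observation may still be executed at any real time in its window. Since $Z$ strictly precedes all observations, $(H_\varepsilon)$ with $u=Z$ shows that every viable $\varepsilon$-dynamic strategy, $\varepsilon\ge0$, executes $Z$ at the same time in all scenarios. We take that time to be $0$, and write $u\ge2$ for $u-Z\ge2$, and so on. Every network constructed below is understood to contain such a time-point $Z$.

## 3 A Helly Theorem for DC

This section proves the following two results.

**Theorem 2.** *A dated CSTN with $n$ time-points and $d$ dates is DC if and only if it is DC on every set of at most $(n+1)^d$ scenarios. For every $d\ge1$ there are arbitrarily large networks with $d$ dates for which the bound cannot be lowered below $(n/3d)^d$.*

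**Theorem 3.** *For every fixed $d\ge1$, DC-checking is coNP-complete on dated CSTNs with at most $d$ dates.*

We first define the refutations. We then extract one from the greatest fixed point of a monotone operator, and finally discard all but a few of its scenarios.

### 3.1 Obstructions

Informally, an obstruction shows that every time-point is pushed later by a scenario that cannot yet be told apart from the current one.

**Definition 4 (Obstruction).** An *obstruction* on a nonempty set $S\subseteq\Sigma_P$ is a pair of maps $x,r:S\times V\to\mathbb N$ with the following property. For every $(s,u)\in S\times V$ there are $s'\in S$ and a constraint $(v-u\le w,\ell)$ with $s'\models\ell$ such that:

- (O1) $x(s,\mathcal O_p)\ge x(s,u)$ for all $p\in\Delta(s,s')$;
- (O2) $x(s',v)-w\ge x(s,u)$, and in case of equality $r(s',v)<r(s,u)$.

**Lemma 2.** *If there is an obstruction on $S$, then $\Gamma$ is not DC on $S$.*

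*Proof.* Suppose that $\sigma$ is viable and $\varepsilon$-dynamic on $S$, with $\varepsilon>0$. Let $\delta$ be the maximum of $x-\sigma$ on $S\times V$. Among the pairs attaining it, choose $(s,u)$ with $r(s,u)$ least, and take $s'$ and the constraint from Definition 4. Then
$$\sigma(s',u)\ \ge\ \sigma(s',v)-w\ \ge\ x(s',v)-w-\delta\ \ge\ x(s,u)-\delta\ =\ \sigma(s,u).$$
If equality held throughout, $(s',v)$ would attain $\delta$ and have a smaller value of $r$. Hence $\sigma(s',u)>\sigma(s,u)$. For $p\in\Delta(s,s')$, condition (O1) gives
$$\sigma(s,\mathcal O_p)+\varepsilon>x(s,\mathcal O_p)-\delta\ge\sigma(s,u).$$
So $(H_\varepsilon)$ fails. ∎

### 3.2 The Greatest Fixed Point

In this subsection and the next, $\Gamma$ is dated, $P\neq\emptyset$, and every $\Gamma_s$ is consistent. Let $b=\max_pb_p$ and $M=b+1+nW$. Shortest-path potentials give each $\Gamma_s$ an integer solution with values in $[b+1,M]$.

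For $x:\Sigma_P\times V\to\mathbb N$, put
$$\hat x(s,p)=\min\{x(s,\mathcal O_p),\,b_p+1\},\qquad \tau_x(s,s')=\min_{p\in\Delta(s,s')}\hat x(s,p),$$
where $\tau_x(s,s)=\infty$. The next operator returns the earliest schedules available to a planner whose information arrives at the times $\hat x$.

**Definition 5 (The operator $F$).** $F(x)$ is the least viable $y:\Sigma_P\times V\to\mathbb N$ such that
$$y(s,u)\ge\min\{y(s',u),\,\tau_x(s,s')\}\qquad\text{for all }s,s',u.\tag{1}$$

The solutions with values in $[b+1,M]$ chosen above satisfy (1). Both viability and (1) are preserved by pointwise minima. So $F(x)$ exists and is at most $M$. Moreover, $F$ is monotone.

Set $x_0\equiv M$ and $x_{j+1}=F(x_j)$. This sequence is nonincreasing, and it reaches the greatest fixed point $x^*$ of $F$.

**Lemma 3.** *If $x^*(s,Z)=0$ for every $s$, then $\Gamma$ is DC.*

*Proof.* Choose $J\ge1$ with $x_J=x^*$. Let $\varepsilon=1/(J+1)$ and
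$$\sigma(s,u)=\min_{j\ge1}\big(x_j(s,u)+j\varepsilon\big).$$
As a minimum of viable strategies, $\sigma$ is viable. We claim that
$$\sigma(s,\mathcal O_p)+\varepsilon\le\hat x_{j-1}(s,p)+j\varepsilon\qquad\text{for all }j\ge1.\tag{2}$$
Since $x_J$ is viable and vanishes at $Z$, we have $\sigma(s,\mathcal O_p)+\varepsilon\le b_p+(J+1)\varepsilon=b_p+1$. This proves (2) when $\hat x_{j-1}(s,p)=b_p+1$. Otherwise $j\ge2$ and $\hat x_{j-1}(s,p)=x_{j-1}(s,\mathcal O_p)$, so (2) follows from the definition of $\sigma$.

Now let $j$ attain the minimum defining $\sigma(s,u)$. By (1),
$$\sigma(s,u)\ge\min\{x_j(s',u)+j\varepsilon,\ \tau_{x_{j-1}}(s,s')+j\varepsilon\}.$$
The first term is at least $\sigma(s',u)$. Applying (2) to the second term gives $(H_\varepsilon)$. ∎

Because the iteration starts from a constant, its limit has a useful symmetry. For an integer $t$, call $\{s':\tau_{x^*}(s,s')\ge t\}$ the *$t$-cell* of $s$.

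**Lemma 4.** *The $t$-cells partition $\Sigma_P$, and the partition becomes finer as $t$ grows. For every $u$, the function $\min\{x^*(\cdot,u),t\}$ is constant on each $t$-cell.*

*Proof.* Let $\tau_{x^*}(s,s')\ge t$. We show by induction on $j$ that
$$\min\{x_j(s,u),t\}=\min\{x_j(s',u),t\}\quad\text{for all }u.$$
This is clear for $j=0$. Assume it for $j$. Since $x_j\ge x^*$, every $p\in\Delta(s,s')$ has $\hat x_j(s,p)\ge t$. By the induction hypothesis it also has $\hat x_j(s',p)\ge t$. Thus $\tau_{x_j}(s,s')$ and $\tau_{x_j}(s',s)$ are both at least $t$. Using (1) in both directions gives the statement for $j+1$.

The statement therefore holds for $x^*$. In particular, the set of letters $p$ with $\hat x^*(s,p)<t$ is the same for $s$ and for $s'$. The two scenarios agree on this set, and the $t$-cell of either one consists of the scenarios that agree with it there. So their $t$-cells coincide. Refinement is immediate from the definition. ∎

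### 3.3 Extracting a Small Obstruction

**Lemma 5.** *If $x^*(s_0,Z)\ge1$ for some $s_0$, then there is an obstruction $(x,r)$ with $x\le M$ on a set of at most $(n+1)^d$ scenarios.*

*Proof.* Write $x=x^*$ and $\tau=\tau_x$. Since all $a_p\ge1$, we have $\tau\ge1$, so (1) gives $x(s,Z)\ge1$ for every $s$. Consequently $x\ge1$ everywhere, and $a_p+1\le\hat x(s,p)\le b_p+1$. Every finite value of $\tau$ thus lies in
$$D+1=\{\theta_1<\dots<\theta_d\}.$$

*Step 1: an obstruction on $\Sigma_P$.* We rebuild $x$ from below, keeping the cells fixed. Start with $y\equiv0$. While $y$ is not viable, choose a scenario $s'$ and a constraint $(v-u\le w,\ell)$ with $s'\models\ell$ and $y(s',v)-w>y(s',u)$. Put $t=y(s',u)+1$, and set $y(s,u)=t$ for all $s$ in the $t$-cell of $s'$. Call $s'$ the *source* of this step.

Two invariants hold.

- For all $t'$ and $u$, the function $\min\{y(\cdot,u),t'\}$ is constant on $t'$-cells. Indeed, this invariant implies that a step raises all its entries from $t-1$ to $t$. Such a step is invisible for $t'<t$, and for $t'\ge t$ it affects whole $t'$-cells.
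- We have $y\le x$. Indeed, $x(s',u)\ge x(s',v)-w\ge y(s',v)-w\ge t$, and Lemma 4 extends this bound to the $t$-cell of $s'$.

The process therefore stops. The final $y$ is viable, and it satisfies (1) by the first invariant. Hence $y\ge F(x)=x$, so $y=x$.

Every pair $(s,u)$ is raised at least once. Let $r(s,u)$ be the index of the last step that raises it, and let $f(s,u)$ be the source of that step. Take $s'=f(s,u)$ and the constraint used in that step.

Then $\tau(s,s')\ge x(s,u)$, which gives (O1). Just before the step, $y(s',v)-w\ge x(s,u)$, so $x(s',v)-w\ge x(s,u)$. If equality holds, then $(s',v)$ had already reached its final value, and $r(s',v)<r(s,u)$. This gives (O2).

It follows that $(x,r)$ restricts to an obstruction on any nonempty set $S$ with $f(S\times V)\subseteq S$.

*Step 2: a small closed set.* If $x(s,u)>\theta_d$, then the $x(s,u)$-cell of $s$ is $\{s\}$, so $f(s,u)=s$. Otherwise, define the *level* of $(s,u)$ as the least $i$ with $x(s,u)\le\theta_i$. Pairs of level $i$ have two properties.

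(i) The $x(s,u)$-cell of $s$ equals its $\theta_i$-cell, because $\tau$ takes no value in $[x(s,u),\theta_i)$. So $f(s,u)$ lies in the $\theta_i$-cell of $s$.

(ii) If $(s,u)$ and $(\tilde s,u)$ both have level $i$, and $s,\tilde s$ share a $\theta_i$-cell, then $f(s,u)=f(\tilde s,u)$. Indeed, $x(s,u)=x(\tilde s,u)$ by Lemma 4, and by (i) the same step raised both pairs to this value.

Let $S_0=\{s_0\}$. Obtain $S_i$ from $S_{i-1}$ by adding $f(s,u)$ for every pair $(s,u)\in\Sigma_P\times V$ of level $i$ such that the $\theta_i$-cell of $s$ meets $S_{i-1}$. By (ii), each such cell contributes at most $n$ scenarios. Hence $|S_i|\le(n+1)|S_{i-1}|$, and $|S_d|\le(n+1)^d$.

By (i), a scenario added at stage $k\ge i$ shares its $\theta_k$-cell, and hence its $\theta_i$-cell, with a member of $S_{k-1}$. By induction on $k$, the $\theta_i$-cell of every $s\in S_d$ meets $S_{i-1}$. So if $s\in S_d$ and $(s,u)$ has level $i$, then $f(s,u)\in S_i$. Thus $f(S_d\times V)\subseteq S_d$. ∎

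**Remark 1.** By Lemmas 2, 3 and 5, $\Gamma$ is DC exactly when the *greatest* fixed point of $F$ vanishes at $Z$. It is 0-DC exactly when the *least* fixed point does. Indeed, a viable 0-dynamic $\sigma$ satisfies $F(\lceil\sigma\rceil)\le\lceil\sigma\rceil$, so the least fixed point is at most $\lceil\sigma\rceil$. Conversely, a fixed point $x$ vanishing at $Z$ has $\hat x(s,p)=x(s,\mathcal O_p)$, and (1) becomes $(H_0)$.

### 3.4 Tightness and Complexity

The next network spreads one long chain of inequalities over its scenarios, with one link in each.

**Example 1.** Let $m\ge2$ be a power of two. For $i=1,\dots,d$, take $\log_2m$ letters, all observed at time exactly $2i$, that encode a digit $c_i\in\{1,\dots,m\}$. Take also time-points $z_{i,0},\dots,z_{i,m}\in[2i-1,2i]$. Require $z_{1,0}=2$ and $z_{1,m}=1$, and for every $j\in\{1,\dots,m\}$:

- $z_{i+1,0}\ge z_{i,j-1}+2$ and $z_{i,j}\ge z_{i+1,m}-2$ under the label $c_i=j$, for $i<d$;
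- $z_{d,j}\ge z_{d,j-1}$ under the label $c_d=j$.

This network has $d$ dates, $m^d$ scenarios and $n\le3dm$ time-points.

**Proposition 1.** *The network of Example 1 is not DC, but it is DC on every proper subset of $\Sigma_P$.*

*Proof.* In a viable $\varepsilon$-dynamic strategy with $\varepsilon>0$, the time of $z_{i,j}$ depends only on $c_1,\dots,c_{i-1}$. We claim that $z_{i,j}\ge z_{i,j-1}$ in every scenario. To check this we may assume $c_i=j$. For $i=d$ it is a constraint. For $i<d$, downward induction gives
$$z_{i,j}\ge z_{i+1,m}-2\ge z_{i+1,0}-2\ge z_{i,j-1}.$$
Hence $z_{1,m}\ge z_{1,0}$, a contradiction.

Now number the scenarios $1,\dots,m^d$ lexicographically, and omit scenario number $k$. Let $\kappa(s,i,j)$ count the scenarios in $\Sigma_P$ whose first $i$ digits are lexicographically at most $(c_1(s),\dots,c_{i-1}(s),j)$. Execute $z_{i,j}$ at time $2i$ if $\kappa(s,i,j)<k$, and at time $2i-1$ otherwise.

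This strategy is 1-dynamic, and it gives $z_{1,0}=2$ and $z_{1,m}=1$. Each applicable constraint of the first kind joins two time-points with equal $\kappa$, so it holds. In scenario number $k'$, the applicable constraint of the second kind joins the values $\kappa=k'-1$ and $\kappa=k'$. It fails only if $k'=k$. ∎

*Proof of Theorem 2.* A DC network is DC on every subset of its scenarios. Suppose that $\Gamma$ is not DC. If some $\Gamma_s$ is inconsistent, take $S=\{s\}$. Otherwise $P\ne\emptyset$, and Lemmas 3, 5 and 2 give a set of at most $(n+1)^d$ scenarios on which $\Gamma$ is not DC. The lower bound follows from Proposition 1, since $m^d\ge(n/3d)^d$. ∎

*Proof of Theorem 3.* A network that is not DC has either a scenario with a negative cycle or an obstruction as in Lemma 5. The values of $x$ are at most $M$, and those of $r$ can be renumbered to be at most $n|S|$. For fixed $d$, both kinds of certificate have polynomial size and can be checked in polynomial time. They are sound by Lemma 2.

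Hardness follows from a standard chain construction (cf. Chen, 2009; Comin and Rizzi, 2015). Given a CNF formula with $m$ clauses, observe all its variables at time 1. Take $z_0,\dots,z_m\in[2,3]$ with $z_0=3$ and $z_m=2$, and require $z_j\ge z_{j-1}$ under each literal of clause $j$. A satisfying assignment is an inconsistent scenario. If there is none, execute $z_j$ at time 3 when the first $j$ clauses hold, and at time 2 otherwise. This strategy is viable and 1-dynamic. ∎

## 4 The Cost of Instantaneous Reaction

We now prove the remaining entries of the table.

**Theorem 4.** *Checking π-DC and checking $0^*$-DC are PSPACE-complete, both in general and on dated CSTNs with two dates. Checking $\varepsilon$-DC, with a rational $\varepsilon>0$ as part of the input, is PSPACE-complete, both in general and on dated CSTNs with five dates.*

**Theorem 5.** *Checking 0-DC is EXPTIME-complete. Hardness holds even when the weights are written in unary.*

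### 4.1 A Quantified Formula Within One Instant

Let $\Phi=Q_1p_1\cdots Q_mp_m\,\varphi$ be a quantified Boolean formula with $\varphi$ in disjunctive normal form. Deciding its truth is PSPACE-complete. For $\alpha\in\{0,1\}^{i-1}$, let $\Phi_\alpha$ be the formula left after assigning $\alpha$ to the first $i-1$ variables.

We represent each variable by two letters. Its values are encoded by the opposite corners $00$ and $11$ of a square, and the corner $01$ passes the result to the preceding level. The slack $\eta$ is needed only for $\varepsilon$-DC, and the resulting fractional weights will be removed in Lemma 8.

**Definition 6 (The network $\Gamma_\Phi^\eta$).** Let $0\le\eta<1/(m+1)$. For each *level* $i=1,\dots,m+1$ there are letters $p_i,q_i$, both observed in the window $[1,2]$. Thus $n=2m+3$. For $i\le m$ put
$$\ell_i^0=\neg p_i\wedge\neg q_i\wedge\neg p_{i+1}\wedge q_{i+1},\qquad \ell_i^1=p_i\wedge q_i\wedge\neg p_{i+1}\wedge q_{i+1}.$$
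The constraints are:

- (C1) if $Q_i=\forall$, then $\mathcal O_{p_i}\ge\mathcal O_{p_{i+1}}-\eta$ under $\ell_i^0$, and $\mathcal O_{q_i}\ge\mathcal O_{p_{i+1}}-\eta$ under $\ell_i^1$;
- (C2) if $Q_i=\exists$, then both these inequalities under each of $\ell_i^0$ and $\ell_i^1$;
- (C3) $\mathcal O_{p_{m+1}}\ge2$ and $\mathcal O_{q_{m+1}}\ge2$ under each term of $\varphi$;
- (C4) $Z+1\ge\mathcal O_{p_1}-\eta$ under $\neg p_1\wedge q_1$.

For $\alpha\in\{0,1\}^{i-1}$, let $K_\alpha$ be the cube defined by $p_k=q_k=\alpha_k$ for all $k<i$.

**Lemma 6.** *If $\Phi$ is true, then $\Gamma_\Phi^\eta$ is not $0^*$-DC.*

*Proof.* Let $\sigma$ be viable and $0^*$-dynamic, and put $t_i=2-(m+1-i)\eta$. We prove the following by downward induction on $i$: if $\alpha\in\{0,1\}^{i-1}$ and $\Phi_\alpha$ is true, then throughout $K_\alpha$ all observations of levels at least $i$ occur at time $t_i$ or later. For $i=m+1$ this is (C3).

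Let $i\le m$. Choose $t<t_i$ such that $\sigma$ takes no value in $(t,t_i)$. By Lemma 1, the cubes $C_t(s)$ partition $\Sigma_P$. A letter is free in one of these cubes exactly when it is observed there at time $t_i$ or later.

Suppose that $\Phi_{\alpha e}$ is true, where $e\in\{0,1\}$. By induction, $K_{\alpha e}$ lies inside one cube $C^e$ of the partition, in which all letters of levels above $i$ are free. Moreover, $K_{\alpha e}$ contains a scenario satisfying $\ell_i^e$, and there $\mathcal O_{p_{i+1}}-\eta\ge t_i$.

If $Q_i=\exists$, some such $e$ exists, and (C2) makes both $p_i$ and $q_i$ free in $C^e$. If $Q_i=\forall$, both values of $e$ qualify, and (C1) makes $p_i$ free in $C^0$ and $q_i$ free in $C^1$. Both cubes then contain the scenarios of $K_\alpha$ with $(p_i,q_i)=(1,0)$, so $C^0=C^1$. In either case, one cube contains $K_\alpha$ and has all letters of levels at least $i$ free. This completes the induction.

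For $i=1$ we obtain $\mathcal O_{p_1}\ge2-m\eta>1+\eta$ in every scenario, which contradicts (C4). ∎

**Lemma 7.** *If $\Phi$ is false, then $\Gamma_\Phi^0$ is π-DC, and $\Gamma_\Phi^\eta$ is $(\eta/n)$-DC for $\eta>0$.*

*Proof.* The planner queries letters one at a time, level by level. On reaching level $i$ it holds a prefix $\alpha$ with $\Phi_\alpha$ false, and it acts as follows.

- If $i=m+1$ or $Q_i=\exists$, it queries both $p_i$ and $q_i$.
- If $Q_i=\forall$, it picks $e$ with $\Phi_{\alpha e}$ false. It first queries $p_i$ if $e=0$, and $q_i$ if $e=1$. It queries the other letter only if the first answer is $e$.

If $i\le m$ and both letters were queried and are equal, it appends their value to $\alpha$ and goes to level $i+1$. Otherwise it stops. Note that if level $i$ is reached and $(p_i,q_i)=(0,1)$, then $p_i$ is queried.

Execute the queries at time 1 in this order, and all other observations at time 2 in a fixed order. Each action is determined by the earlier answers, so the strategy is π-dynamic.

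We check viability for $\eta=0$. Constraint (C4) holds by the note above. Constraint (C3) holds because level $m+1$ is reached only when $\varphi$ is false. Consider an applicable constraint (C1) or (C2) of level $i$.

- If level $i$ is not reached, its left-hand side is 2.
- If level $i+1$ is reached, its right-hand side is 1, again by the note.
- Otherwise the planner stops at level $i$ although $p_i=q_i$. Then $Q_i=\forall$ and the common value is $1-e$. The unqueried letter is the one on the left-hand side, which is therefore 2.

For $\eta>0$, let $\varepsilon=\eta/n$ and move the $k$-th query to time $1+(k-1)\varepsilon$. No time increases by more than $\eta$, so the strategy is viable for $\Gamma_\Phi^\eta$. Two scenarios are treated identically up to and including the first query on which they differ, and every later action follows that query by at least $\varepsilon$. So the strategy is $\varepsilon$-dynamic. ∎

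**Remark 2.** Let all quantifiers be universal and let $\varphi$ be identically true. For any $\alpha\in\{0,1\}^m$, the strategy above with $e=\alpha_i$ at level $i$ is viable outside $K_\alpha$. A set of scenarios that defeats every π-dynamic strategy must therefore have at least $2^m=2^{(n-3)/2}$ members. With the same two dates, $(n+1)^2$ scenarios always suffice to refute DC.

A chain of reactions takes a known amount of time, and this lets us simulate the slack with integer weights.

**Lemma 8.** *Let $\eta=1/(m+2)$ and $\varepsilon=\eta/n$. One can construct in polynomial time a CSTN with integer weights and five dates that is $\varepsilon$-DC if and only if $\Gamma_\Phi^\eta$ is.*

*Proof.* Let $L=(m+1)n$, so that $L\varepsilon=1-\eta$. Consider a constraint $u\ge v-\eta$ with label $\ell$, where $u$ may stand for $Z+1$. Introduce for it new time-points $G_1,\dots,G_{L+1}\in[3,5]$, where $G_k$ observes a new letter $g_k$ for $k\le L$. Replace the constraint by:

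- $G_1\ge v+2$;
- $G_{k+1}\ge5$ under $g_k$, for $k\le L$;
- $u\ge G_{L+1}-3$ under $\ell\wedge\neg g_1\wedge\dots\wedge\neg g_L$.

In a viable $\varepsilon$-dynamic strategy, $(H_\varepsilon)$ forces $G_{k+1}\ge\min\{5,G_k+\varepsilon\}$. Since $v\le2$, it follows that $G_{L+1}\ge v+3-\eta$. Restricting to the scenarios in which all new letters are false thus gives a viable $\varepsilon$-dynamic strategy for $\Gamma_\Phi^\eta$.

Conversely, extend such a strategy by putting $G_k=v+2+(k-1)\varepsilon$ if $g_1,\dots,g_{k-1}$ are all false, and $G_k=5$ otherwise. The extension is viable. Suppose that $G_k$ is earlier in $s$ than in $s'$. Then either the scenarios differ on an old letter, which is observed by time 2, or $g_1,\dots,g_{k-1}$ are all false in $s$ but not in $s'$. In both cases, a letter of $\Delta(s,s')$ is observed in $s$ at least $\varepsilon$ before $G_k$. So $(H_\varepsilon)$ holds. ∎

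### 4.2 A Polynomial-Space Algorithm for $0^*$-DC

At each instant, a $0^*$-dynamic strategy splits the current cube into subcubes. This partition may be exponentially large, and it need not come from a decision tree. We test for its existence without storing it.

**Lemma 9.** *Checking $0^*$-DC is in PSPACE.*

*Proof.* Rounding all times up preserves viability and $0^*$-dynamicity. So does shrinking to $W+1$ any longer gap between consecutive values taken by the strategy. We may therefore use integer times in $[0,B]$, where $B=2^{|P|}n(W+1)$.

A *state* $(t,\phi,\rho)$ consists of an integer $t$, a partial schedule $\phi$ with values at most $t$, and the outcomes $\rho$ of the observations in $\operatorname{dom}\phi$. It is *good* if, on the cube of $\rho$, some viable $0^*$-dynamic integer strategy extends $\phi$ and executes all other time-points in $(t,B]$. We must decide whether $(-1,\emptyset,\emptyset)$ is good. States with $\operatorname{dom}\phi=V$ are checked directly.

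Consider any other state. By Lemma 1(b), applied within its cube, a witnessing strategy takes its next action at the same time $t'$ in all scenarios. We try every $t'\in(t,B]$.

A *move* is a pair $(E,\alpha)$, where $E\subseteq V\setminus\operatorname{dom}\phi$ and $\alpha$ gives outcomes to the observations in $E$. Its cube is that of $\rho\cup\alpha$. It is *winning* if $E\ne\emptyset$ and executing $E$ at time $t'$ with outcomes $\alpha$ gives a good state at time $t'$. By Lemma 1(b), the current state is good if and only if, for some $t'$, the cubes of some winning moves partition its cube. In one direction we use the cubes $C_{t'}(s)$, and in the other we glue the witnessing strategies together.

Order moves by inclusion, and call two moves *compatible* if their cubes meet. The union of two compatible winning moves is winning: take the pointwise minimum of their witnesses on the common cube. So if a move $\mu$ contains a winning move, it contains a greatest one, denoted by $\mu^\circ$.

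Define *bounds* by three rules.

1. Every move with $E=V\setminus\operatorname{dom}\phi$ is a bound.
2. If $\mu$ is a bound and $\mu^\circ$ exists, then $\mu^\circ$ is a bound.
3. The intersection of two compatible bounds is a bound.

We claim that the required partition exists if and only if every bound contains a winning move.

Given a partition, every bound contains one of its moves, by induction on the rules. For rule 3, the two moves supplied by induction have intersecting cubes, so they coincide.

Conversely, by rules 1 and 3, each scenario $s$ of the current cube has a least bound $\mu_s$ whose cube contains $s$. By rule 2, $\mu_s$ is winning. If the cubes of $\mu_s$ and $\mu_{s'}$ meet, then $\mu_s\cap\mu_{s'}$ is a bound whose cube contains both $s$ and $s'$, so $\mu_s=\mu_{s'}$. These moves form the required partition, which proves the claim.

An application of rule 2 or 3 that does not merely repeat a premise gives a set $E$ strictly smaller than that of each premise. Whether a move is a bound can thus be decided by exhaustive recursion of depth at most $n$. This procedure tests goodness only for states with larger $\operatorname{dom}\phi$, so those tests also nest to depth at most $n$. Polynomial space suffices. ∎

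*Proof of Theorem 4.* Membership follows from Theorem 1(a,b) and Lemma 9. By Lemmas 1(c), 6 and 7, the network $\Gamma_\Phi^0$ is π-DC if and only if it is $0^*$-DC, if and only if $\Phi$ is false. By the same lemmas, the network of Lemma 8 is $\varepsilon$-DC if and only if $\Phi$ is false. ∎

### 4.3 0-DC is EXPTIME-Complete

We reduce from the following problem. The input consists of Boolean formulas $A(x)$ and $R(x,y,z)$ over words of $\{0,1\}^N$, and a goal word $g$. A word $x$ is *derivable* if $A(x)$ holds, or if $R(x,y,z)$ holds for some derivable $y,z$. The question is whether $g$ is derivable.

This problem is EXPTIME-hard, because alternating polynomial space equals EXPTIME (Chandra et al., 1981). Indeed, let the words encode the configurations of an alternating machine with binary branching, let $g$ be the initial configuration, and let $A$ express acceptance. Let $R$ say that $x$ is universal with successors $y,z$, or existential with a successor $y=z$. These conditions have formulas of polynomial size. Note that every derivable word has a derivation of height at most $2^N-1$.

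The reduction exploits the one-sided inclusion in Lemma 1(a). Scenarios store words in registers. Passing from $s$ to some $s'\in C_t(s)$ may fill the empty registers and erase those observed after time $t$. If the filled registers follow a binary counter, then $m$ registers support almost $2^m$ consecutive derivation steps.

**Definition 7 (The network $\Gamma_g$).** Let $m=N+1$. All observations have window $[1,m+2]$.

*Registers.* For $i=1,\dots,m$, register $i$ consists of a letter $c_i$ and of $2N$ letters forming two words $X_i^0,X_i^1$. All its observations, including $\mathcal O_{c_i}$, must occur at time exactly $i$ under $c_i$, and at time exactly $m+1$ under $\neg c_i$.

*Flags.* A *flag of level $i$* is a time-point confined to $[i,i+1]$. It is *raised* when it is executed at time $i+1$. For flags $f,f'$ of levels $i,i'$, we write $f\Rightarrow f'$ for the constraint $f'-i'\ge f-i$. For $i\le m$ and $e\in\{0,1\}$ there is a flag $Y_i^e$ of level $i$.

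*Formulas.* Put $A$ and $R$ in negation normal form, and consider the formulas
$$\Psi_i^e=A(X_i^e)\ \vee\ \bigvee_{j\ne i}\Big(c_j\wedge R(X_i^e,X_j^0,X_j^1)\wedge Y_j^0\wedge Y_j^1\Big),$$
written with binary connectives. Each occurrence of a subformula $\psi$ has a flag $[\psi]$ of level $m+1$, constrained as follows.

- If $\psi$ is a literal, then $[\psi]\ge m+2$ under the label $\psi$.
- If $\psi=Y_j^e$, then $Y_j^e\Rightarrow[\psi]$.
- If $\psi=\psi_1\vee\psi_2$, then $[\psi_1]\Rightarrow[\psi]$ and $[\psi_2]\Rightarrow[\psi]$.
- If $\psi=\psi_1\wedge\psi_2$, take a new *gate letter* $q$ and a new time-point $h$, and make $\mathcal O_q$ and $h$ flags of level $m+1$. Require $[\psi_1]\Rightarrow\mathcal O_q$, then $[\psi_2]\Rightarrow h$ under $q$, and $h\Rightarrow[\psi]$ under $\neg q$.

Also require $[\Psi_i^e]\Rightarrow Y_i^e$ for all $i,e$.

*Goal.* Require $Y_m^0\le m$ under the label $c_m\wedge(X_m^0=g)$.

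The network has polynomial size, and its weights have absolute value at most $m+2$.

**Lemma 10.** *If $g$ is not derivable, then $\Gamma_g$ is 0-DC.*

*Proof.* Execute every flag at one end of its window, according to the following rules.

- Raise $Y_i^e$ exactly when $c_i$ is false or $X_i^e$ is derivable.
- Raise $[\psi]$ exactly when $\psi$ is true, reading each $Y_j^e$ as "$Y_j^e$ is raised".
- At a conjunction $\psi_1\wedge\psi_2$, raise $\mathcal O_q$ exactly when $\psi_1$ is true, and raise $h$ exactly when $\psi_2\wedge(q\vee\psi_1)$ is true.

The subformula constraints hold by inspection. If $\Psi_i^e$ is true, then $X_i^e$ is derivable, since a true disjunct with index $j$ has $c_j$ true and hence $X_j^0,X_j^1$ derivable. So $[\Psi_i^e]\Rightarrow Y_i^e$ holds. The goal constraint holds because $g$ is not derivable. Thus the strategy $\sigma$ is viable.

To verify $(H_0)$, let $s'$ agree with $s$ on all letters observed in $s$ by time $\sigma(s,u)$. We need $\sigma(s',u)\le\sigma(s,u)$. This is trivial when $u$ takes its latest possible value in $s$. Three cases remain.

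- $u$ is an observation of register $i$ executed at time $i$, or an unraised flag $Y_i^e$. Then $c_i$ is true in $s$, so the whole of register $i$ is observed at time $i$. Hence $s'$ has the same register $i$, and $u$ has the same time.
- $u$ is an unraised flag $[\psi]$ or $\mathcal O_q$. Its time depends only on the registers, all of which are observed by time $m+1$.
- $u$ is an unraised flag $h$. Again $s'$ has the same registers. If $\psi_2$ is false, $h$ is unraised in $s'$. Otherwise $\psi_1$ and $q$ are false in $s$. Then $q$ is observed at time $m+1$, so it is false in $s'$ too, and $h$ is unraised in $s'$. ∎

**Lemma 11.** *If $g$ is derivable, then $\Gamma_g$ is not 0-DC.*

*Proof.* Let $\sigma$ be viable and 0-dynamic. For an assignment $\rho$ to the register letters, say that a flag is *raised at $\rho$* if it is raised in every scenario extending $\rho$.

We first check the conjunction gadget. Suppose that $[\psi_1]$ and $[\psi_2]$ are raised at $\rho$. In the extensions of $\rho$, the letter $q$ is observed at time $m+2$. So $(H_0)$ transfers any raised flag from $s\oplus q$ to $s$. The flag $h$ is raised when $q$ is true, hence always. The flag $[\psi_1\wedge\psi_2]$ is then raised when $q$ is false, hence always. Induction on subformulas now gives:

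(∗) If $\Psi_i^e$ is true under $\rho$, reading each $Y$-flag as "raised at $\rho$", then $Y_i^e$ is raised at $\rho$.

Define $\operatorname{val}(\rho,i)=\sum_{k\le i}\rho(c_k)\,2^{m-k}$. We prove the following by induction on $H$.

*Claim.* If $\rho(c_i)=1$, the word $\rho(X_i^e)$ has a derivation of height at most $H$, and $\operatorname{val}(\rho,i)+H\le2^m-1$, then $Y_i^e$ is raised at $\rho$.

If the word satisfies $A$, then (∗) applies. Otherwise $H\ge1$, and $R(\rho(X_i^e),y,z)$ holds for some words $y,z$ with derivations of height at most $H-1$.

Let $I=\{k\le i:\rho(c_k)=1\}$. Since $\operatorname{val}(\rho,i)<2^m-1$, some index in $\{1,\dots,m\}$ lies outside $I$. Let $j$ be the largest such index, and note that $j\ne i$. Obtain $\rho'$ from $\rho$ by setting register $j$ to $(1,y,z)$ and setting $c_k=0$ for all $k\notin I\cup\{j\}$. All indices above $j$ belong to $I$, so
$$\operatorname{val}(\rho',j)=\operatorname{val}(\rho,i)-\sum_{k>j}2^{m-k}+2^{m-j}=\operatorname{val}(\rho,i)+1.$$
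By induction, $Y_j^0$ and $Y_j^1$ are raised at $\rho'$. Register $i$ is unchanged, so (∗) shows that $Y_i^e$ is raised at $\rho'$.

Let $s$ extend $\rho$, and let $s'$ extend $\rho'$ with the same gate letters. These scenarios differ only in registers $k\notin I$. Each such register has $k>i$ or $\rho(c_k)=0$, so it is observed in $s$ at time $i+1$ or later. Since $\sigma(s',Y_i^e)=i+1$, constraint $(H_0)$ gives $\sigma(s,Y_i^e)\ge i+1$. This proves the claim.

Finally, choose $\rho$ with $c_m$ true, all other $c_k$ false, and $X_m^0=g$. Then $\operatorname{val}(\rho,m)=1$, and the claim applies with $H=2^N-1$. So $Y_m^0$ is raised at $\rho$, which violates the goal constraint. ∎

*Proof of Theorem 5.* Hardness follows from Lemmas 10 and 11, since EXPTIME is closed under complement. For membership, drop the constraints $(H_0)$ with $u=\mathcal O_p$ for some $p\in\Delta(s,s')$, and those with $s=s'$, all of which are vacuous. The remaining ones, together with the viability constraints, form a HyTN of exponential size. Theorem 1(c) solves it in exponential time. ∎

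The completeness results limit the reductions that can exist between the various notions.

**Corollary 1.** *Unless coNP = PSPACE, no polynomial-time many-one reduction maps π-DC-checking with two dates to DC-checking with a bounded number of dates. Unless PSPACE = EXPTIME, no polynomial-time reduction maps 0-DC-checking to DC-checking or to π-DC-checking. Unconditionally, 0-DC-checking is not in P.*

*Proof.* The first statement follows from Theorems 3 and 4, and the second from Theorems 1 and 5. The third follows from Theorem 5 and the time hierarchy theorem. ∎

## 5 Conclusion

With an arbitrarily small positive reaction-time, the number of scenarios needed to refute dynamic consistency is governed by the number of dates, however many rounds of reaction the windows allow. For fixed $d$, its worst-case order of growth is $n^d$, and DC-checking is coNP-complete. Instantaneous reaction removes this property, since a single instant can host the evaluation of a quantified Boolean formula. Circular dependencies among different observations keep the problem in PSPACE, whereas dependence of an observation's time on its own outcome makes it EXPTIME-complete.

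Two questions are left open. Our reduction for 0-DC uses an unbounded number of dates, and we have not determined its complexity for fixed $d$. Nor have we determined the least number of dates for which checking a given reaction-time is PSPACE-hard.
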